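# A short proof of the uniform convergence rates for doubly functional graphical models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We revisit the estimator of Qiao, Qian, James and Guo (2020) for a precision matrix that evolves over the domain of $p$ noisily sampled random functions. Their main theorem gives its uniform convergence rate under sparse and dense sampling. It is proved through twenty lemmas that track individual eigenvalues, eigenfunctions and scores. We give a shorter proof that works with whole curves. Each fitted curve is a spectral projection of a plug-in linear predictor, so its error is controlled by one bound for the projection and one for the prediction weights. In the dense design, the remaining bias is bounded by comparing the best linear predictor with a Riemann sum. The argument recovers both rates in full and uses a single eigengap per variable. It requires neither $p\gtrsim n$ nor, in the sparse design, Gaussian errors.

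*Some key words:* Best linear prediction; Constrained $\ell_1$-minimization; Functional precision matrix; High-dimensional data; Spectral projection.

## 1. INTRODUCTION

The conditional independence graph of a Gaussian vector is determined by the zeros of its precision matrix (Lauritzen, 1996). When that matrix is sparse, constrained $\ell_1$-minimization estimates it from any entrywise accurate covariance estimate (Cai et al., 2011). For a vector of random functions, Qiao et al. (2019) estimate one graph for the whole domain. Qiao et al. (2020), henceforth QQJG, instead estimate a graph at every point of the domain, from noisy values of the curves at irregular locations.

Theorem 1 of QQJG bounds the spectral norm error of their estimator uniformly over the domain. The difficulty is to obtain an entrywise bound for the covariance estimate, which is built from a growing number of predicted principal component scores. Their proof, in Lemmas 6–25 of their supplement, bounds each estimated eigenpair and expands each product of two estimated scores into fifteen terms. It then imports a bound on the prediction variance from Dai et al. (2018) and sums over components.

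Our proof has three steps. First, we sum over components before estimating anything, which reduces the estimation error to two deterministic perturbation bounds. Second, we treat the curves fitted with the true covariance by one concentration inequality, and bound their bias using the fact that best linear prediction is an orthogonal projection. Third, we pass from covariance to precision matrices by a condensed form of the argument of Cai et al. (2011). Table 1 compares the two proofs.

Table 1: *The two proofs of Theorem 1.*

| Task | QQJG | This paper |
|---|---|---|
| Error of the smoother | Lemmas 7–8 | Lemma 1 |
| Effect of estimating the covariance functions | Lemmas 9–14 | Lemmas 2–3 |
| Sampling error, bias and assembly | Lemmas 15–24 | Lemmas 4–5, Section A·4 |
| Passage to precision matrices | Lemmas 6 and 25, closing argument | Lemma 6 |
| Non-Gaussian errors in the sparse design | Not treated in the proof | Lemma 7 |

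We use no lemma of QQJG. Beyond elementary facts, we quote only Mercer's theorem, Weyl's eigenvalue inequality and a Bernstein-type inequality for independent real random variables.

## 2. METHODOLOGY

### 2·1. *Notation*

For vectors and matrices, $|\cdot|_s$ is the entrywise $\ell_s$ norm. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the largest absolute column sum. As in the proofs of QQJG, the domain is $\mathcal U=[0,1]$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathcal U)$, and $\|\cdot\|_\infty$ is the supremum norm. We identify a kernel with its integral operator, whose Hilbert–Schmidt norm is $\|\cdot\|_{\mathcal S}$.

We write $a\lesssim b$ if $a\le Ab$ for all large $n$. The constant $A$ may depend only on the constants in the conditions below, the smoothing kernel and the error distribution. The dimension $p\ge2$ may depend on $n$.

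### 2·2. *Doubly functional graphical models*

Let $X_i=(X_{i1},\ldots,X_{ip})^{\mathrm T}$ $(i=1,\ldots,n)$ be independent copies of a centred Gaussian process on $\mathcal U$. Put $\Sigma(u)=\mathrm{cov}\{X_i(u)\}$ and $\Theta(u)=\Sigma(u)^{-1}$. The graph at $u$ is the off-diagonal support of $\Theta(u)$. The covariance function of $X_{ij}$ is $C_j$, with eigenvalues $\omega_{j1}\ge\omega_{j2}\ge\cdots$ and orthonormal eigenfunctions $\phi_{jl}$.

The data are
$$
Y_{ijt}=X_{ij}(U_{ijt})+e_{ijt}\qquad(t=1,\ldots,T_{ij}).\tag{1}
$$
The errors are independent draws from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. We write $Y_{ij}=(Y_{ijt})_t$ and denote by $E_U$ expectation given all the locations. For a centred variable $Z$, put $\mathrm{sd}(Z)=(E_UZ^2)^{1/2}$.

### 2·3. *Estimation*

We write the estimator of QQJG in the form that the proof will use.

*Step 1.* Let $\widehat C_j(u,v)$ be the intercept in the least squares regression of $Y_{ijt}Y_{ijt'}$ on $(1,U_{ijt}-u,U_{ijt'}-v)$, over all $i$ and $t\ne t'$, with weights
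$$
w_{ij}\,\mathcal K\{(U_{ijt}-u)/h\}\,\mathcal K\{(U_{ijt'}-v)/h\}.
$$
Here $\mathcal K$ is a symmetric density on $[-1,1]$, and the $w_{ij}\ge0$ are nonrandom with $\sum_iT_{ij}(T_{ij}-1)w_{ij}=1$. The kernel $\widehat C_j$ is symmetric. Let $\widehat\phi_{j1},\ldots,\widehat\phi_{jM}$ be orthonormal eigenfunctions for its $M$ largest eigenvalues.

Define
$$
\zeta_{ij}(u)=\{C_j(u,U_{ijt})\}_t,\qquad V_{ij}=\{C_j(U_{ijt},U_{ijt'})\}_{t,t'}+\sigma^2I .
$$
Define $\widehat\zeta_{ij}$ and $\widehat V_{ij}$ in the same way from $\widehat C_j$ and an estimate $\widehat\sigma^2$. The best linear predictor of $X_{ij}(u)$ from $Y_{ij}$, and its plug-in version, are
$$
\widetilde X_{ij}(u)=\zeta_{ij}(u)^{\mathrm T}V_{ij}^{-1}Y_{ij},\qquad
\widehat X_{ij}(u)=\widehat\zeta_{ij}(u)^{\mathrm T}\widehat V_{ij}^{-1}Y_{ij}.\tag{2}
$$
The estimated score in equation (5) of QQJG is $\widehat\xi_{ijl}=\{\int\widehat\zeta_{ij}(v)\widehat\phi_{jl}(v)\,dv\}^{\mathrm T}\widehat V_{ij}^{-1}Y_{ij}$, and their $\widetilde\xi_{ijl}$ is the same expression without hats. Hence
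$$
\widehat\xi_{ijl}=\langle\widehat X_{ij},\widehat\phi_{jl}\rangle,\qquad
\widetilde\xi_{ijl}=\langle\widetilde X_{ij},\phi_{jl}\rangle.\tag{3}
$$

*Step 2.* Let $P_j$ be the orthogonal projection with kernel $\sum_{l\le M}\phi_{jl}(u)\phi_{jl}(v)$, and let $\widehat P_j$ be its analogue for the $\widehat\phi_{jl}$. By (3), the covariance estimate of QQJG is
$$
\widehat\Sigma_{jk}(u)=\frac1n\sum_{i=1}^n\sum_{l,m\le M}\widehat\xi_{ijl}\widehat\xi_{ikm}\widehat\phi_{jl}(u)\widehat\phi_{km}(u)
=\frac1n\sum_{i=1}^n(\widehat P_j\widehat X_{ij})(u)\,(\widehat P_k\widehat X_{ik})(u).\tag{4}
$$

*Step 3.* Choose
$$
\check\Theta(u)\in\arg\min\bigl\{|B|_1:\ B\in\mathbb R^{p\times p},\ |\widehat\Sigma(u)B-I|_\infty\le\lambda_n(u)\bigr\}.\tag{5}
$$
The symmetric matrix $\widehat\Theta(u)$ has, in positions $(j,k)$ and $(k,j)$, whichever of $\check\Theta_{jk}(u)$ and $\check\Theta_{kj}(u)$ is smaller in absolute value.

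### 2·4. *Relationship to relevant work*

The model, the estimator and Theorem 1 are due to QQJG, whose proof is the only one we know. Their score estimates follow Yao et al. (2005). Guo et al. (2023) establish sharper concentration bounds for the smoother. Bounds of that kind are a hypothesis of Theorem 1, namely Condition 2 below.

Several of our ingredients have precedents. The untruncated predictors (2) appear in Gajardo et al. (2021), who study a single functional variable and use quadrature to obtain dense-design rates for its scores. Bounding a prediction variance through the coverage of the design is familiar in Gaussian process regression; see Lederer et al. (2019).

The eigenvalue equation is a standard route from $L_2$ bounds to uniform bounds. It is applied to individual eigenfunctions by Li & Hsing (2010), QQJG and Holzmann & Wilk (2026). Lemma 2 applies it to the whole projection, together with a weighted form of the usual two-basis proof of the Hilbert–Schmidt Lipschitz inequality, for which see Kittaneh (1985). Lemma 6 is, up to constants, contained in Theorem 6 of Cai et al. (2011). Lemma 7 uses classical symmetrization.

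## 3. THEORY

For $0\le q<1$, let $\mathcal C(q,s_0(p),K;\mathcal U)$ be the class of precision matrix functions satisfying
$$
\sup_{u}\|\Theta(u)\|_1<K,\qquad \sup_u\max_j\sum_{k=1}^p|\Theta_{jk}(u)|^q\le s_0(p),\tag{6}
$$
where $0^0=0$.

Let $f$ be the density of the locations, extended by zero outside $\mathcal U$. After a change of variables, the population smoother defined in (B.9) of QQJG is
$$
\widetilde C_j(u,v)=(1,0,0)\Bigl(\int zz^{\mathrm T}d\pi\Bigr)^{-1}\int z\,C_j(u+hx,v+hy)\,d\pi,\tag{7}
$$
where $z=(1,x,y)^{\mathrm T}$ and $d\pi=\mathcal K(x)\mathcal K(y)f(u+hx)f(v+hy)\,dx\,dy$. The constants in the following conditions do not depend on $j$ or $n$.

*Condition 1.* The design is either sparse, with all $T_{ij}\le T_0<\infty$, or dense, with all $T_{ij}=T\to\infty$. In the sparse design we put $T=T_0$.

*Condition 2.* There are $c_1,c_2,c_3>0$ and $0<\gamma\le1/2$ such that, for all large $n$, all $j$ and $0<\delta\le1$,
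$$
\mathrm{pr}(\|\widehat C_j-\widetilde C_j\|_\infty\ge\delta)\le c_2n^{c_3}\exp(-c_1n^{2\gamma}\delta^2).\tag{8}
$$
A singular local regression leaves $\widehat C_j$ undefined and is counted as part of this event.

*Condition 3.* For some $\alpha>0$, $\beta>2$ and $\nu>0$:

(i) $M\asymp n^\alpha$;

(ii) the $\phi_{jl}$ are continuous and uniformly bounded;

(iii) $\omega_{jl}\asymp l^{-\beta}$ for $l\le M$, and $\omega_{jM}-\omega_{j(M+1)}\gtrsim M^{-\beta-1}$;

(iv) $\sum_{l>M}\omega_{jl}\lesssim M^{-\nu}$.

*Condition 4.* Within each curve, the locations are independent with density $f$, where $0<m_f\le f\le M_f<\infty$ on $\mathcal U$. The collections of locations, processes and errors are mutually independent.

*Condition 5.* The second-order partial derivatives of the $C_j$ are uniformly bounded.

These conditions follow from Conditions 1–3, 5 and 6 of QQJG. In particular, the gap in Condition 3(iii) comes from the case $l=M$ of their gap assumption. We do not need their other eigengaps, their Hilbert–Schmidt concentration bound or their restriction $\alpha(2\beta+1)<1/2$. Condition 4 allows different curves to have common or independent locations.

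For $\widehat\sigma^2$, QQJG refer to Yao et al. (2005) without fixing its tuning. In proving their Lemma 13, they take as given that its error is dominated by that of the covariance smoother. We use the same specification. In view of Lemma 1 below, we allow any estimate with
$$
|\widehat\sigma^2-\sigma^2|=O_p[\{\log(np)\}^{1/2}n^{-\gamma}].\tag{9}
$$
Section A·6 exhibits such an estimate, so (9) places no further restriction on the model.

In the sparse design, the target is $\widetilde\Theta(u)=\widetilde\Sigma(u)^{-1}$, where
$$
\widetilde\Sigma_{jk}(u)=\frac1n\sum_{i=1}^n\sum_{l,m\ge1}E_U(\widetilde\xi_{ijl}\widetilde\xi_{ikm})\phi_{jl}(u)\phi_{km}(u)
=\frac1n\sum_{i=1}^nE_U\{\widetilde X_{ij}(u)\widetilde X_{ik}(u)\}.\tag{10}
$$
The second equality follows from Mercer's expansion of $\zeta_{ij}(u)$. QQJG write this conditional covariance for a generic subject $i$. Averaging makes it well defined when the locations vary between subjects, and changes nothing otherwise.

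THEOREM 1 (Qiao et al., 2020). *Assume Conditions 1–5, with $\widehat\sigma^2$ as in (9).*

*(i) In the sparse design, let $\Theta^*=\widetilde\Theta$ and $\kappa_n=n^{\gamma-\alpha(3\beta/2+2)}$.*

*(ii) In the dense design, assume that the errors are Gaussian, and let $\Theta^*=\Theta$ and*
$$
\kappa_n\asymp n^{\gamma-\alpha(3\beta/2+2)}\wedge T^{-3}n^\gamma\wedge T^{1/2}n^{-\alpha}.
$$

*In either case, suppose that $\Theta^*\in\mathcal C(q,s_0(p),K;\mathcal U)$, that $h^2n^\gamma\to0$, and that*
$$
\rho_n=\Bigl(\frac{\log p}{\kappa_n^2}\Bigr)^{1/2}+\Bigl(\frac{\log p}{n^{\alpha\nu}}\Bigr)^{1/2}\to0 .
$$
*Let $\lambda_n(u)=cK'(u)\rho_n$, where $c$ is a sufficiently large constant and $\|\Theta^*(u)\|_1\le K'(u)\le K$. Then*
$$
\sup_{u\in\mathcal U}\|\widehat\Theta(u)-\Theta^*(u)\|=O_p\{K^{2(1-q)}s_0(p)\rho_n^{1-q}\}.\tag{11}
$$

The two cases of (11) are equations (14) and (15) of QQJG. Their statement leaves the lower bound on $K'(u)$ implicit, and their proof takes $K'(u)=\|\Theta^*(u)\|_1$. Some lower bound is necessary, since (5) is infeasible when $\lambda_n(u)=0$ and $p>n$.

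We deduce the theorem from a covariance bound. Put
$$
r=\log n\,\log(np),\qquad \epsilon=r^{1/2}n^{-\gamma},\qquad \eta_n=\epsilon\,(M^{3\beta/2+1}+M^{1/2}T^{3/2}).
$$

PROPOSITION 1. *Under the hypotheses of Theorem 1, with probability tending to one,*
$$
\sup_u|\widehat\Sigma(u)-\widetilde\Sigma(u)|_\infty\lesssim\eta_n+M^{-\nu/2},\tag{12}
$$
*and, in the dense design,*
$$
\sup_u|\widetilde\Sigma(u)-\Sigma(u)|_\infty\lesssim(Mr/T)^{1/2}+M^{-\nu/2}.\tag{13}
$$

Both right-hand sides are $\lesssim\rho_n$. Indeed, $r\lesssim M\log p$ and $MT^{3/2}\le M^2+T^3$, so
$$
\begin{aligned}
\eta_n&\lesssim(\log p)^{1/2}n^{-\gamma}(M^{3\beta/2+2}+T^3)\lesssim\rho_n,\qquad M^{-\nu/2}\lesssim\rho_n,\\
(Mr/T)^{1/2}&\lesssim M(\log p/T)^{1/2}\lesssim\rho_n\quad\text{in the dense design.}
\end{aligned}\tag{14}
$$

The proof yields two further conclusions. First, in both $\lambda_n(u)$ and (11), $\rho_n$ can be replaced by the bound in (12), with the bound in (13) added in the dense design. Second, with probability tending to one, $|\widehat\Theta(u)-\Theta^*(u)|_\infty\le2K'(u)\lambda_n(u)$ for all $u$. Thresholding at $\tau_n(u)=4K'(u)\lambda_n(u)$ therefore recovers all the graphs whenever the nonzero entries exceed $2\tau_n(u)$ in absolute value. This is Theorem 2 of QQJG.

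## A. TECHNICAL PROOFS

### A·1. *Preliminaries*

The hypotheses of Theorem 1 hold throughout. By (14), $\eta_n\to0$. Hence $\epsilon M^{\beta+1}\to0$, $T\epsilon\to0$, and $M,T\le n$ for large $n$. In the dense design we also have $r/T\to0$.

Since $\log(np)=o(r)$, a union of polynomially many events in $np$, each of probability at most $2e^{-br}$ for a fixed $b>0$, has probability tending to zero. We omit $i$ and $j$ when discussing a single curve. All bounds are uniform in $i$, $j$ and $u$.

By Mercer's theorem, $C(u,v)=\sum_l\omega_l\phi_l(u)\phi_l(v)$ with uniform convergence. Condition 3 therefore gives
$$
C(u,u)\lesssim1,\qquad
\mathrm{sd}\{X(u)-PX(u)\}^2=\sum_{l>M}\omega_l\phi_l(u)^2\lesssim M^{-\nu},\qquad
\|P(u,\cdot)\|^2\lesssim M.\tag{A1}
$$

Given the locations, let $\Pi$ be the orthogonal projection of square-integrable random variables onto the span of the entries of $Y$. Then $\widetilde X(u)=\Pi X(u)=a(u)^{\mathrm T}Y$, where $a(u)=V^{-1}\zeta(u)$. Also $\widetilde\xi_l=\Pi\langle X,\phi_l\rangle$, so $P\widetilde X(u)=\Pi\{PX(u)\}$. Since $\Pi$ is a contraction and $V\succeq\sigma^2I$, (A1) yields
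$$
\sigma|a(u)|_2\le\mathrm{sd}\{\widetilde X(u)\}\lesssim1,\qquad
\mathrm{sd}\{\widetilde X(u)-P\widetilde X(u)\}\lesssim M^{-\nu/2}.\tag{A2}
$$

LEMMA 1. *We have $\max_j\|\widehat C_j-C_j\|_\infty=O_p[\{\log(np)\}^{1/2}n^{-\gamma}]$.*

*Proof.* For $h\le1/2$, there is a quadrant $Q$ of $[-1,1]^2$ on which $(u+hx,v+hy)\in\mathcal U^2$. Thus, in (7),
$$
\int zz^{\mathrm T}d\pi\succeq m_f^2\int_Qzz^{\mathrm T}\mathcal K(x)\mathcal K(y)\,dx\,dy,
$$
and the right-hand side is one of four fixed positive definite matrices. The mass of $\pi$ is at most $M_f^2$. Formula (7) reproduces affine functions, and the remainder in the first-order Taylor expansion of $C_j$ at $(u,v)$ is $O(h^2)$ on the support of $\pi$. Hence $\|\widetilde C_j-C_j\|_\infty\lesssim h^2=o(n^{-\gamma})$.

Now apply (8) with $\delta^2=c_1^{-1}(c_3+1)\log(np)n^{-2\gamma}$, which tends to zero. The $p$ exceptional probabilities sum to at most $c_2/n$. □

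By Lemma 1 and (9), the event
$$
\mathcal E=\Bigl\{\max_j\|\widehat C_j-C_j\|_\infty\le\epsilon,\ |\widehat\sigma^2-\sigma^2|\le\epsilon\Bigr\}
$$
has probability tending to one.

### A·2. *Perturbation bounds for the fitted curves*

The next two lemmas are deterministic, so the dependence between $\widehat C_j$ and $Y_{ij}$ plays no role.

LEMMA 2. *On $\mathcal E$, $\|(\widehat P-P)\psi\|_\infty\lesssim\epsilon M^{3\beta/2+1}\|\psi\|$ for all $\psi\in L_2(\mathcal U)$.*

*Proof.* Put
$$
D=\widehat C-C,\qquad \mu=(\omega_M+\omega_{M+1})/2,\qquad d=(\omega_M-\omega_{M+1})/2 .
$$
Then $\mu\gtrsim M^{-\beta}$, $\mu\ge d\gtrsim M^{-\beta-1}$, and $\|D\|_{\mathcal S}\le\epsilon<d$ for large $n$. By Weyl's inequality, each ordered eigenvalue moves by at most the operator norm of $D$. Both $C$ and $\widehat C$ therefore have exactly $M$ eigenvalues above $\mu$.

Let $g(x)=1/x$ for $x>\mu$ and $g(x)=0$ otherwise, and put $G=g(C)$ and $\widehat G=g(\widehat C)$. The eigenvalue equations give $P=CG$ and $\widehat P=\widehat C\widehat G$. Hence, pointwise,
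$$
(\widehat P-P)\psi=D\widehat G\psi+C(\widehat G-G)\psi.\tag{A3}
$$
The first term is bounded by $\epsilon\mu^{-1}\|\psi\|\lesssim\epsilon M^\beta\|\psi\|$. For the second term, every $\chi\in L_2(\mathcal U)$ satisfies
$$
|C\chi(u)|=|E\{X(u)\langle X,\chi\rangle\}|\le C(u,u)^{1/2}\|C^{1/2}\chi\| .
$$
It thus suffices to bound $\|C^{1/2}(\widehat G-G)\|_{\mathcal S}$.

For every eigenvalue $x$ of $C$ and every real $y$,
$$
x^{1/2}|g(y)-g(x)|\le\mu^{-1/2}d^{-1}|y-x|.\tag{A4}
$$
If $x,y\le\mu$, the left side is zero. If $x,y>\mu$, it is at most $\mu^{-3/2}|y-x|$. Otherwise it is at most $\mu^{-1/2}$, while $|y-x|\ge|x-\mu|\ge d$. This proves (A4).

If $C\phi=x\phi$ and $\widehat C\chi=y\chi$, then
$$
\langle\phi,C^{1/2}(\widehat G-G)\chi\rangle=x^{1/2}\{g(y)-g(x)\}\langle\phi,\chi\rangle,\qquad
\langle\phi,D\chi\rangle=(y-x)\langle\phi,\chi\rangle .
$$
Square and sum over orthonormal eigenbases of the two operators. By (A4),
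$$
\|C^{1/2}(\widehat G-G)\|_{\mathcal S}\le\mu^{-1/2}d^{-1}\|D\|_{\mathcal S}\lesssim\epsilon M^{3\beta/2+1}.\qquad\square
$$

LEMMA 3. *Let $R_{ij}=T^{-1}|Y_{ij}|_2^2+\|\widetilde X_{ij}\|^2$. On $\mathcal E$,*
$$
\|\widehat P_j\widehat X_{ij}-P_j\widetilde X_{ij}\|_\infty\lesssim\eta_nR_{ij}^{1/2}.
$$

*Proof.* We have $|\widehat\zeta(u)-\zeta(u)|_2\le T^{1/2}\epsilon$ and $\|\widehat V-V\|\le(T+1)\epsilon\to0$. Hence $\widehat V\succeq\sigma^2I/2$ for large $n$. By (A2) and the identity
$$
\widehat V^{-1}\widehat\zeta(u)-a(u)=\widehat V^{-1}\{\widehat\zeta(u)-\zeta(u)-(\widehat V-V)a(u)\},
$$
we obtain $\|\widehat X-\widetilde X\|\lesssim T\epsilon|Y|_2\le T^{3/2}\epsilon R^{1/2}$. By (A1) and Lemma 2, $\|\widehat P\psi\|_\infty\lesssim M^{1/2}\|\psi\|$. Apply these two bounds and Lemma 2 to
$$
\widehat P\widehat X-P\widetilde X=\widehat P(\widehat X-\widetilde X)+(\widehat P-P)\widetilde X.\qquad\square
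$$

### A·3. *Sampling error and prediction error*

We use the following form of Theorem 3.1 of Kuchibhotla & Chakrabortty (2022). Let $0<\theta\le1$, and let $Z_1,\ldots,Z_n$ be independent with $(E|Z_i|^s)^{1/s}\le Bs^{1/\theta}$ for all $s\ge1$. Then, for all $x>0$ and a constant $A_\theta$ depending only on $\theta$,
$$
\mathrm{pr}\Bigl[\Bigl|\frac1n\sum_{i=1}^n(Z_i-EZ_i)\Bigr|>A_\theta B\Bigl\{\Bigl(\frac xn\Bigr)^{1/2}+\frac{x^{1/\theta}}n\Bigr\}\Bigr]\le2e^{-x}.\tag{A5}
$$
The case $\theta=1$ is Bernstein's inequality, which would suffice for Gaussian errors.

LEMMA 4. *With probability tending to one,*
$$
\max_j\frac1n\sum_{i=1}^nR_{ij}\lesssim1,\qquad
\max_{j,k}\max_{l,m\le M}\Bigl|\frac1n\sum_{i=1}^n\{\widetilde\xi_{ijl}\widetilde\xi_{ikm}-E_U(\widetilde\xi_{ijl}\widetilde\xi_{ikm})\}\Bigr|\lesssim\epsilon .
$$

*Proof.* Condition on the locations, so that the subjects are independent. We claim that $Y_{ijt}$ and $\widetilde X_{ij}(u)$ have $L_s$ norms $\lesssim s^{1/(4\gamma)}$, uniformly in $s\ge1$.

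With Gaussian errors, these variables are centred Gaussian with bounded variance, and $1/(4\gamma)\ge1/2$. Otherwise the design is sparse. Lemma 7 in Section A·6 then gives the claim for $Y_{ijt}$. It follows for $\widetilde X_{ij}(u)$ because $|a(u)|_1\le T_0^{1/2}|a(u)|_2\lesssim1$.

By (3) and Minkowski's inequality, $\widetilde\xi_{ijl}$ obeys the same bound. By the Cauchy–Schwarz and Minkowski inequalities, $R_{ij}$ and $\widetilde\xi_{ijl}\widetilde\xi_{ikm}$ have $L_s$ norms $\lesssim s^{1/(2\gamma)}$. In particular, $E_UR_{ij}\lesssim1$.

Apply (A5) with $\theta=2\gamma$ and $x=r$, noting that
$$
(r/n)^{1/2}+r^{1/(2\gamma)}/n\le\epsilon+\epsilon^{1/\gamma}\le2\epsilon .
$$
A union bound over the $p+p^2M^2$ averages finishes the proof. □

LEMMA 5. *In the dense design, with probability tending to one,*
$$
\max_{i,j}\sup_u\mathrm{sd}\{X_{ij}(u)-\widetilde X_{ij}(u)\}\lesssim(Mr/T)^{1/2}+M^{-\nu/2}.
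$$

*Proof.* Divide $\mathcal U$ into $N=\lceil T/r\rceil$ intervals of equal length. For large $n$, a given curve has no location in a given interval with probability at most $e^{-m_fT/N}\le e^{-m_fr/2}$. So, with probability tending to one, every curve has a location $U_{t(J)}$ in every interval $J$. Condition on such locations.

Put $b_J=\int_JP(u,v)\,dv$. The Riemann sum $L=\sum_Jb_JY_{t(J)}$ satisfies
$$
L-PX(u)=\sum_J\int_JP(u,v)\{X(U_{t(J)})-X(v)\}\,dv+\sum_Jb_Je_{t(J)} .
$$
By Condition 5,
$$
E\{X(v)-X(v')\}^2=C(v,v)-2C(v,v')+C(v',v')\lesssim(v-v')^2 .
$$
Minkowski's inequality and (A1) therefore show that the first sum has standard deviation $\lesssim M^{1/2}/N$. The second sum has variance
$$
\sigma^2\sum_Jb_J^2\le\sigma^2N^{-1}\|P(u,\cdot)\|^2\lesssim M/N .
$$
Since $\widetilde X(u)$ is the best linear predictor, (A1) gives
$$
\mathrm{sd}\{X(u)-\widetilde X(u)\}\le\mathrm{sd}\{X(u)-L\}\lesssim M^{-\nu/2}+(M/N)^{1/2}.\qquad\square
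$$

### A·4. *Proof of Proposition 1*

In any inner product space, if $\|x\|,\|y\|\le A$ and $\|x'-x\|,\|y'-y\|\le\delta$, then
$$
|\langle x',y'\rangle-\langle x,y\rangle|\le2A\delta+\delta^2.\tag{A6}
$$
Work on the intersection of $\mathcal E$ and the event of Lemma 4. Define
$$
S_{jk}(u)=\frac1n\sum_{i=1}^n(P_j\widetilde X_{ij})(u)\,(P_k\widetilde X_{ik})(u).
$$

First, apply (A6) to each subject, with inner product $E_U(xy)$. By (A2) and (10),
$$
|E_US(u)-\widetilde\Sigma(u)|_\infty\lesssim M^{-\nu/2},\qquad|\widetilde\Sigma(u)|_\infty\lesssim1 .
$$

Second, $P_j\widetilde X_{ij}=\sum_{l\le M}\widetilde\xi_{ijl}\phi_{jl}$ and the eigenfunctions are bounded. Lemma 4 therefore gives
$$
|S(u)-E_US(u)|_\infty\lesssim M^2\epsilon\le\eta_n .
$$
In particular, $S_{jj}(u)\lesssim1$.

Third, apply (A6) on $\mathbb R^n$, with inner product $n^{-1}\sum_ix_iy_i$. The vector $\{P_j\widetilde X_{ij}(u)\}_i$ has norm $S_{jj}(u)^{1/2}\lesssim1$. By Lemmas 3 and 4, its distance from $\{\widehat P_j\widehat X_{ij}(u)\}_i$ is $\lesssim\eta_n$. Hence (4) gives
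$$
|\widehat\Sigma(u)-S(u)|_\infty\lesssim\eta_n .
$$

Adding the three error bounds proves (12). Since $\Sigma_{jk}(u)=E_U\{X_{ij}(u)X_{ik}(u)\}$, bound (13) follows from (10), (A6) and Lemma 5. □

### A·5. *Proof of Theorem 1*

Fix $u$ and omit it from the notation.

LEMMA 6. *Let $\Sigma^*=(\Theta^*)^{-1}$. Suppose that $\lambda_n\ge\|\Theta^*\|_1|\widehat\Sigma-\Sigma^*|_\infty$, and put $\Delta=2\|\Theta^*\|_1\lambda_n$. Then*
$$
|\widehat\Theta-\Theta^*|_\infty\le\Delta,\qquad\|\widehat\Theta-\Theta^*\|\le2s_0(p)\Delta^{1-q}.
$$

*Proof.* Since $\widehat\Sigma\Theta^*-I=(\widehat\Sigma-\Sigma^*)\Theta^*$, the matrix $\Theta^*$ is feasible in (5). That problem separates over columns. Each column of $\check\Theta$, and hence of $\widehat\Theta$, therefore has $\ell_1$ norm at most that of the corresponding column of $\Theta^*$. The identity
$$
\check\Theta-\Theta^*=\Theta^*\{(\widehat\Sigma\check\Theta-I)+(\Sigma^*-\widehat\Sigma)\check\Theta\}
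$$
now gives $|\check\Theta-\Theta^*|_\infty\le\Delta$. Symmetrization preserves this bound because $\Theta^*$ is symmetric.

For real $x$ and $y$, the triangle inequality gives
$$
|x-y|\le|x|-|y|+2\min(|y|,|x-y|).
$$
Take $x=\widehat\Theta_{kj}$ and $y=\Theta^*_{kj}$, and sum over $k$. The terms $|x|-|y|$ have a nonpositive sum, so
$$
\sum_k|\widehat\Theta_{kj}-\Theta^*_{kj}|\le2\sum_k\min(|\Theta^*_{kj}|,\Delta)\le2s_0(p)\Delta^{1-q}.
$$
Finally, $\|B\|\le\|B\|_1$ for every symmetric matrix $B$. □

*Proof of Theorem 1.* By Proposition 1 and (14), for any sufficiently large constant $c$, the event
$$
\sup_u|\widehat\Sigma(u)-\Sigma^*(u)|_\infty\le c\rho_n
$$
has probability tending to one. On this event Lemma 6 applies at every $u$, with $\Delta\le2cK^2\rho_n$. Therefore
$$
\sup_u\|\widehat\Theta(u)-\Theta^*(u)\|\le2s_0(p)(2cK^2\rho_n)^{1-q}.\qquad\square
$$

### A·6. *The measurement errors*

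Part (i) of Theorem 1 does not assume Gaussian errors, although Lemmas 21 and 22 of QQJG use them. Condition 2 itself supplies the moments needed in Lemma 4.

LEMMA 7. *In the sparse design, Conditions 2 and 4 imply that $(E|e_{ijt}|^s)^{1/s}\lesssim s^{1/(4\gamma)}$, uniformly in $s\ge1$.*

*Proof.* Fix $j$ and $(u,v)$. The event that the local regression at $(u,v)$ is nonsingular depends only on the locations. By Condition 2, it has probability at least $1/2$ for large $n$. On this event,
$$
\widehat C_j(u,v)=\sum_i\sum_{t<t'}W_{itt'}Y_{ijt}Y_{ijt'},
$$
where the weights depend only on the locations. They sum to one, because the regression reproduces constants. The largest weight $W$ is therefore at least $1/(nT_0^2)$.

Let $e_1$ and $e_2$ be the errors in the first term attaining this weight. Replace neither, one or both by independent copies $e_1'$ and $e_2'$. Given the locations, the four resulting values of $\widehat C_j(u,v)$ have the same distribution. Their alternating sum is $W(e_1-e_1')(e_2-e_2')$.

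If both differences are at least $2T_0n^{1/2}$ in absolute value, this sum is at least $4$ in absolute value. One of the four values then differs from $\widetilde C_j(u,v)$ by at least $1$. Hence (8) gives
$$
\tfrac12\,\mathrm{pr}(|e_1-e_1'|\ge2T_0n^{1/2})^2\le4c_2n^{c_3}\exp(-c_1n^{2\gamma}).
$$

The error distribution does not depend on $n$, so we may take $n=\lfloor x^2/(4T_0^2)\rfloor$. This gives $\mathrm{pr}(|e_1-e_1'|\ge x)\le\exp(-bx^{4\gamma})$ for some $b>0$ and all large $x$. Integrating the tail proves the moment bound for $e_1-e_1'$. Since $Ee_1'=0$, Jensen's inequality gives $E|e_1|^s\le E|e_1-e_1'|^s$. □

Finally, we exhibit an estimate satisfying (9). Take
$$
\widehat\sigma^2=\frac1n\sum_{i=1}^n\{Y_{i11}^2-\widehat C_1(U_{i11},U_{i11})\}.
$$
Given the locations, the variables $Y_{i11}^2-C_1(U_{i11},U_{i11})$ are independent with mean $\sigma^2$. Their variances are bounded, by Gaussianity or by Lemma 7. Chebyshev's inequality gives
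$$
|\widehat\sigma^2-\sigma^2|\le\|\widehat C_1-C_1\|_\infty+O_p(n^{-1/2}),
$$
and (9) follows from Lemma 1. Neither Lemma 1 nor Lemma 7 uses (9).
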